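# A One-Direction Proof of Recovery Within and Beyond a Fisher Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a PDE solver by a neural surrogate moves the maximum-likelihood estimate of the unknown parameter. For affine observed maps, Park et al. (2027) bound this movement in a leading Fisher subspace and then extend the bound to arbitrary points of the parameter space. Their proof solves two surrogate least-squares problems and estimates the solutions through singular values. Here, we prove the same theorem, with the same hypotheses and constants, by testing the surrogate residual in a single direction. One scalar inequality gives both the restricted and the full-space bound. The proof uses no formula for a surrogate minimizer, no auxiliary minimization problem, and no norm estimate for an inverse matrix. The same test also gives the restricted bound under convex constraints.

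## 1 Introduction

Surrogate-based inversion inherits two errors from the surrogate, one in its values and one in its derivatives. Theorem 1 of Park et al. (2027), which underlies Fisher-informed neural operators, weighs them differently. If $\delta_r$ is the guaranteed surrogate sensitivity in the retained directions, the value error is multiplied by $\delta_r^{-1}$ and the derivative error by $\delta_r^{-2}$.

The original proof follows a chain of points. It passes from the simulator estimate to the surrogate estimate, then to a second surrogate minimizer with frozen off-subspace coordinates, and finally to the point of interest. Each link is estimated by a matrix calculation.

We remove the two intermediate points. The point of interest is compared directly with the simulator estimate along one direction. In that direction the surrogate Jacobian is a single vector $\beta$, and both powers of $\delta_r$ come from one division by $\|\beta\|^2$.

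**Contributions.**

- We give a self-contained proof of all three parts of the recovery theorem. Parts (ii) and (iii) are two instances of one scalar inequality (Appendix A).
- We show that the argument for part (ii) also applies with convex constraints and a nonlinear simulator, where the closed-form solutions of the original proof are unavailable (Appendix B).

## 2 Preliminaries

### 2.1 Observation model and likelihoods

Vector norms are Euclidean. For a matrix $M$ of full column rank, $M^\dagger=(M^\top M)^{-1}M^\top$.

Let $\mathcal F$ be the simulator, $\mathcal F_{\rm nn}$ its surrogate, and $\mathcal R$ the observation operator. We call $\mathcal R\mathcal F$ and $\mathcal R\mathcal F_{\rm nn}$ the observed maps. A true parameter $a^\star\in\mathbb R^{d_{\rm in}}$ produces data $d_{\rm obs}=\mathcal R\mathcal F(a^\star)+\epsilon$, with noise covariance $\Sigma_{\rm obs}\succ0$. The whitened noise and residuals are

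$$
\xi:=\Sigma_{\rm obs}^{-1/2}\epsilon,\qquad
\mathbf r(a):=\Sigma_{\rm obs}^{-1/2}\big(\mathcal R\mathcal F(a)-d_{\rm obs}\big),\qquad
\mathbf r_{\rm nn}(a):=\Sigma_{\rm obs}^{-1/2}\big(\mathcal R\mathcal F_{\rm nn}(a)-d_{\rm obs}\big).
$$

The losses are $\mathcal L:=\frac12\|\mathbf r\|^2$ and $\mathcal L_{\rm nn}:=\frac12\|\mathbf r_{\rm nn}\|^2$. All statements below hold for each fixed realization of the noise. When $\mathcal R\mathcal F$ is affine, $\mathbf r$ has a constant Jacobian $J$ and

$$
\mathbf r(a)=J(a-a^\star)-\xi. \tag{1}
$$

### 2.2 Fisher subspace and surrogate errors

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Fisher matrix $J^\top J$. Let $V$ have as columns orthonormal eigenvectors for the first $r\ge1$ of them. Set

$$
\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad Q:=I-VV^\top .
$$

Given a reference point $a_{\rm ref}$, the restricted space and the truncated part of the truth are

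$$
\mathcal S:=a_{\rm ref}+\operatorname{range}V,\qquad t_{\rm trunc}:=Q(a^\star-a_{\rm ref}).
$$

The restricted maximum-likelihood estimates $\hat a$ and $\hat a_{\rm nn}$ minimize $\mathcal L$ and $\mathcal L_{\rm nn}$ over $\mathcal S$. Let $J_{\rm nn}$ be the Jacobian of $\mathbf r_{\rm nn}$ at $\hat a$, and put

$$
A:=JV,\qquad B:=J_{\rm nn}V,\qquad e:=\mathbf r_{\rm nn}(\hat a)-\mathbf r(\hat a).
$$

The three error measures are

$$
\varepsilon_{\rm sim}:=\|\mathbf r(\hat a)\|,\qquad
\varepsilon_{\rm forward}:=\|e\|,\qquad
\varepsilon_{\rm Fisher}:=\|B-A\|_{\rm op}.
$$

Park et al. write $\widetilde J$, $\widetilde J_{\rm nn}$, $\varepsilon_{\rm nn,forward}$ and $\varepsilon_{\rm nn,Fisher}$ for our $J$, $J_{\rm nn}$, $\varepsilon_{\rm forward}$ and $\varepsilon_{\rm Fisher}$.

## 3 Theory: recovery from a single direction

Section 3.1 states the theorem. Section 3.2 explains why one direction suffices and which steps this removes. Section 3.3 treats constraints.

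### 3.1 Recovery error

**Theorem 1** (Park et al., 2027, Theorem 1). *Let $\mathcal R\mathcal F$ be affine, and let $\lambda_r>0$.*

**(i) Restricted simulator.** *The loss $\mathcal L$ has exactly one minimizer $\hat a$ on $\mathcal S$, and*

$$
\|\hat a-a^\star\|^2=\|t_{\rm trunc}\|^2+\|A^\dagger\xi\|^2. \tag{2}
$$

**(ii) Restricted surrogate.** *Suppose also that $\mathcal R\mathcal F_{\rm nn}$ is affine on $\mathcal S$ and that $\delta_r:=\sqrt{\lambda_r}-\varepsilon_{\rm Fisher}>0$. Then $\mathcal L_{\rm nn}$ has exactly one minimizer $\hat a_{\rm nn}$ on $\mathcal S$, and*

$$
\|\hat a_{\rm nn}-\hat a\|\le E_{\rm nn}:=\frac{\varepsilon_{\rm forward}}{\delta_r}+\frac{\varepsilon_{\rm Fisher}\,\varepsilon_{\rm sim}}{\delta_r^2}. \tag{3}
$$

**(iii) Full space.** *Suppose further that $\mathcal R\mathcal F_{\rm nn}$ is affine on $\mathbb R^{d_{\rm in}}$. For an arbitrary point $a_t$, put*

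$$
q_t:=Q(a_t-a_{\rm ref}),\qquad c_r:=\|B^\dagger J_{\rm nn}Q\|_{\rm op},\qquad g_{{\rm F},t}:=\|V^\top\nabla\mathcal L_{\rm nn}(a_t)\|.
$$

*Then*

$$
\|a_t-a^\star\|^2\le\|q_t-t_{\rm trunc}\|^2+\Big(\|A^\dagger\xi\|+E_{\rm nn}+c_r\|q_t\|+\frac{g_{{\rm F},t}}{\delta_r^2}\Big)^2. \tag{4}
$$

Appendix A contains the complete proof and relies only on the definitions in Section 2.

### 3.2 The role of one direction

**The restricted bound is one-dimensional.** Both estimates still minimize their losses on the line through them. Parametrize this line as $\hat a+sVv$ with $\|v\|=1$, and put $\alpha=Av$ and $\beta=Bv$. Optimality of $\hat a$ gives $\alpha\perp\mathbf r(\hat a)$. On the line, the surrogate loss is the parabola $\frac12\|\mathbf r(\hat a)+e+s\beta\|^2$, with vertex

$$
s=-\frac{\langle\beta,e\rangle}{\|\beta\|^2}-\frac{\langle\beta-\alpha,\mathbf r(\hat a)\rangle}{\|\beta\|^2}.
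$$

Since $\|\beta\|\ge\delta_r$, the two fractions give the two terms of (3). The first carries only one power of $\delta_r^{-1}$ because its numerator contains $\beta$.

**The full-space bound needs no second estimate.** Away from the vertex, the same equation acquires one more term, the slope of the parabola. This becomes the optimization error in (4). Off-subspace motion only changes the direction to be tested. Appendix A therefore treats parts (ii) and (iii) together. Table 1 lists the steps that disappear.

**Table 1: Steps used for parts (ii) and (iii).**

| Step | Park et al. (2027, Appendix H) | Appendix A |
|---|---|---|
| Closed form for $\hat a_{\rm nn}$ | Used | Not used |
| Minimizer with frozen off-subspace coordinates | Introduced and computed | Not used |
| Norm estimates for $B^\dagger$ or $(B^\top B)^{-1}$ | Three applications | None |
| Displacements bounded in terms of $\delta_r$ | Two | One |
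| Proof of (iii) passes through $\hat a_{\rm nn}$ | Yes | No |

The vector $h$ in Appendix A is the sum of the two displacements counted in the fourth row. Both surrogate minimizers cancel from that sum, so neither has to be computed. The matrix $B^\dagger$ remains because the statement defines $c_r$ through it, but we use only its definition.

### 3.3 Constrained recovery

The argument needs only the signs of two directional derivatives, and these signs persist under convex constraints.

**Proposition 1** (Recovery on a convex set). *Let $V$ be any matrix with orthonormal columns, and let $\mathcal C\subseteq\mathcal S$ be closed and convex. Let $\hat a$ minimize $\mathcal L$ over $\mathcal C$, where $\mathbf r$ is differentiable at $\hat a$ but need not be affine. Take $J:=D\mathbf r(\hat a)$, and define $A$, $B$, $e$ and the error measures at this $\hat a$. Suppose that $\mathbf r_{\rm nn}$ is affine on $\mathcal S$ and that $\|Av\|\ge\sigma>\varepsilon_{\rm Fisher}$ for all unit vectors $v$. Then $\mathcal L_{\rm nn}$ has exactly one minimizer $\hat a_{\rm nn}$ on $\mathcal C$, and (3) holds with $\delta_r:=\sigma-\varepsilon_{\rm Fisher}$.*

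Appendix B gives the proof. Theorem 1 does not depend on this proposition.

## 4 Related Work

Theorem 1 is due to Park et al. (2027). We keep their calculation for part (i) and their orthogonal splitting of the final error. Part (ii) belongs to the least-squares perturbation theory of Golub & Wilkinson (1966), Wedin (1973) and van der Sluis (1975); see Higham (2002, Theorem 20.1). The cancellation $B^\top\mathbf r(\hat a)=(B-A)^\top\mathbf r(\hat a)$ is classical in that theory. Park et al. use it, and so do we. Our lower bound on $\|Bv\|$ is the one-line special case of Weyl's inequality that their proof needs.

Testing optimality conditions against the difference of two solutions is a standard device for variational inequalities (Lions & Stampacchia, 1967). Daniel (1973) studies perturbed definite quadratic programs, and Lötstedt (1983) studies inequality-constrained least squares. Proposition 1 is in this tradition, and we claim no priority for it. Our contribution is the choice of a test direction that yields (3) and (4) together, with their stated constants.

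For neural surrogates, Go & Chen (2025) bound the error in the MAP point. Yao et al. (2026, Proposition 2.2) and Gong et al. (2026, Theorem 2.1) divide a gradient error by a strong-convexity constant. That argument is short and covers nonlinear problems, but it does not give (3). For example, take $V=I_2$, $J=J_{\rm nn}=\operatorname{diag}(M,1)$ with $M>1$, and $e=(1,0)^\top$. The gradient error has norm $M$ and the convexity constant is $1$, so the resulting bound is $M$, whereas $E_{\rm nn}=1$. Our proof avoids this loss by cancelling $\|\beta\|$ before bounding it.

## 5 Discussion and conclusion

The restricted and full-space recovery bounds follow from one inner product with the surrogate residual. Its three terms are the optimization error, the derivative error and the forward error. The noise, coupling and truncation terms come from writing $a_t-a^\star$ in Fisher coordinates.

**Limitations.** The original proof is already short. The simplification concerns parts (ii) and (iii) and consists of the steps removed in Table 1. We do not improve the constants, and the surrogate's observed map must still be affine on the relevant space.

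## A Proof of the recovery theorem

**Part (i).** The eigenvector equation gives $A^\top J=\Lambda V^\top$ and $A^\top A=\Lambda$. By (1), the gradient of the convex function $\mathcal L$ along $\mathcal S$ is

$$
A^\top\mathbf r(a)=\Lambda\big(V^\top(a-a^\star)-A^\dagger\xi\big).
$$

It vanishes at exactly one point $\hat a\in\mathcal S$, where

$$
A^\top\mathbf r(\hat a)=0,\qquad V^\top(\hat a-a^\star)=A^\dagger\xi. \tag{5}
$$

Since $Q(\hat a-a^\star)=-t_{\rm trunc}$, Pythagoras' theorem gives (2).

**Parts (ii) and (iii).** Every unit vector $v\in\mathbb R^r$ has $\|Av\|^2=v^\top\Lambda v\ge\lambda_r$, so

$$
\|Bv\|\ge\|Av\|-\|(B-A)v\|\ge\delta_r>0. \tag{6}
$$

Thus $B$ has full column rank, and $\hat a_{\rm nn}$ exists and is unique.

Let $a$ be $\hat a_{\rm nn}$ in part (ii) and $a_t$ in part (iii). In either case the affine hypothesis gives

$$
J_{\rm nn}(a-\hat a)=\mathbf r_{\rm nn}(a)-\mathbf r(\hat a)-e. \tag{7}
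$$

Put $g:=\|B^\top\mathbf r_{\rm nn}(a)\|$ and

$$
h:=B^\dagger J_{\rm nn}(a-\hat a)=V^\top(a-\hat a)+B^\dagger J_{\rm nn}Q(a-\hat a),
$$

where the second form uses $I=VV^\top+Q$. Write $h=\|h\|v$ with $v$ a unit vector, and set $\beta:=Bv$.

Take the inner product of (7) with $\beta$. On the left, $B^\top J_{\rm nn}(a-\hat a)=B^\top Bh$ by the definition of $B^\dagger$. On the right, $Av\perp\mathbf r(\hat a)$ by (5). Hence, by Cauchy–Schwarz,

$$
\begin{aligned}
\|h\|\,\|\beta\|^2
&=\langle v,B^\top\mathbf r_{\rm nn}(a)\rangle-\langle(B-A)v,\mathbf r(\hat a)\rangle-\langle\beta,e\rangle\\
&\le g+\varepsilon_{\rm Fisher}\,\varepsilon_{\rm sim}+\|\beta\|\,\varepsilon_{\rm forward}.
\end{aligned}
$$

Dividing by $\|\beta\|^2$ and then using (6) gives

$$
\|h\|\le E_{\rm nn}+g/\delta_r^2. \tag{8}
$$

For $a=\hat a_{\rm nn}$, stationarity gives $g=0$, and $a-\hat a\in\operatorname{range}V$ gives $\|h\|=\|\hat a_{\rm nn}-\hat a\|$. So (8) is (3).

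For $a=a_t$, we have $g=g_{{\rm F},t}$ and $Q(a_t-\hat a)=q_t=Qq_t$. By (5) and the second form of $h$,

$$
V^\top(a_t-a^\star)=A^\dagger\xi+h-B^\dagger J_{\rm nn}Q\,q_t,\qquad Q(a_t-a^\star)=q_t-t_{\rm trunc}.
$$

Pythagoras' theorem, the triangle inequality and (8) give (4). ∎

## B Proof of constrained recovery

Inequality (6) holds with $\delta_r=\sigma-\varepsilon_{\rm Fisher}$. So $\mathcal L_{\rm nn}$ is a strictly convex, coercive quadratic on $\mathcal S$, and it has exactly one minimizer $\hat a_{\rm nn}$ on $\mathcal C$.

If $\hat a_{\rm nn}=\hat a$, there is nothing to prove. Otherwise write $\hat a_{\rm nn}-\hat a=sVv$ with $s>0$ and $\|v\|=1$, and set $\beta:=Bv$. The segment between the two estimates lies in $\mathcal C$, so optimality at its endpoints gives

$$
\langle Av,\mathbf r(\hat a)\rangle\ge0,\qquad\langle\beta,\mathbf r_{\rm nn}(\hat a_{\rm nn})\rangle\le0 .
$$

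Taking the inner product of $s\beta=\mathbf r_{\rm nn}(\hat a_{\rm nn})-\mathbf r(\hat a)-e$ with $\beta$ therefore yields

$$
s\|\beta\|^2\le-\langle(B-A)v,\mathbf r(\hat a)\rangle-\langle\beta,e\rangle\le\varepsilon_{\rm Fisher}\,\varepsilon_{\rm sim}+\|\beta\|\,\varepsilon_{\rm forward}.
$$

Divide by $\|\beta\|^2$ and use $\|\beta\|\ge\delta_r$. Since $s=\|\hat a_{\rm nn}-\hat a\|$, this is (3). ∎
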